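# Comparing ordinal bounds on example memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with ordinal-bounded example memory counts down from a notation in Kleene's $\mathcal O$ whenever its memory reaches a new maximal size. Carlucci, Jain and Stephan proved that learning power increases strictly along every path through $\mathcal O$. We determine the inclusions between these criteria for all pairs of notations. Everything learnable with bound $a$ is learnable with bound $b$ if and only if the notations below $a$ embed into those below $b$ by an increasing map that is computably approximable from above. One indexed family, depending only on $a$, witnesses every failure of inclusion. It follows that the hierarchy is strict at every constructive ordinal, even if the learner may choose its notation. We also prove a dichotomy for two notations on one path. Either the criteria between them are just those on the path, or every countable partial order embeds into the criteria between them. The first case always holds for ordinal gaps below $\omega^2$, the second always holds for gaps of at least $\omega^3$, and both thresholds are sharp. The same results hold for ordinal bounds on mind changes.

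*Keywords:* Inductive Inference, Bounded Example Memory, Constructive Ordinals, Computable Well-Orders, Mind Change Complexity

## 1. Introduction

A learner that reads a long stream of data can usually keep only a small part of it. How much it needs to keep may depend on the stream, and an early estimate may have to be revised. A memory limitation is then best seen as a rule for requesting more space. Given two such rules, one would like to know when everything learnable under the first is learnable under the second.

We study this question in Gold's model of learning from positive data [10]. Lange and Zeugmann [11] considered learners that retain their last conjecture and at most $k$ examples, and showed that each additional example increases learning power; see also [8]. Carlucci [5] introduced a transfinite version, using the ordinal counters that Freivalds and Smith [9] had applied to mind changes. Here the learner starts with a notation $a\in\mathcal O$ and must lower it whenever its memory becomes larger than ever before. We call the resulting criterion $\mathbf{OBem}_a$ the *level* of $a$.

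The closest earlier work is that of Carlucci, Jain and Stephan [6]. Their General Hierarchy Theorem states that $a<_{\mathcal O}b$ implies $\mathbf{OBem}_a\subset\mathbf{OBem}_b$. They also showed that below $\omega^2$ a level depends only on the ordinal. On the other hand, adapting an idea of Ambainis [1], they showed that no single level contains all the levels of notations for $\omega^2$. Since $<_{\mathcal O}$ is only a partial order, these results leave most pairs of levels uncompared. For instance, they do not say whether a well-chosen notation for $\omega^2$ can do everything that a given notation for $\omega^\omega$ can do.

To see what the answer should be, imagine two counters, starting at $a$ and at $b$. Each time the first is lowered, the second must be lowered in response. If $b$ denotes an ordinal at least as large as $a$ does, the second counter can always keep up, but it may be unable to do so algorithmically. Suppose that both denote $\omega^2$, and that the first drops to $u$. The second must at once choose a value with at least as many limit notations below it as $u$ has. The number of limit notations below $u$ may have no computable bound. An algorithm for responding amounts to an increasing map between the two sets of notations that can be approximated from above. We call such a map a *semicomputable embedding*.

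Our main result, Theorem 12, is that $\mathbf{OBem}_a\subseteq\mathbf{OBem}_b$ holds exactly when such an embedding exists. Moreover, there is an indexed family $\mathcal H_a$ that belongs to $\mathbf{OBem}_b$ exactly when the inclusion holds. This family is not learnable with any notation for any smaller ordinal, even by a noncomputable learner that may vacillate among finitely many grammars (Theorem 13). The hierarchy theorem of [6] is the special case of two notations on one path.

As in [6], we stack the classes of Lange and Zeugmann along descending sequences of notations. In [6] the languages used against a learner are labelled with that learner's own counter values, which ties both counters to one path. We instead make an arbitrary learner follow an arbitrary descent from $a$, one memory extension per step, and read an embedding off its counter.

We then determine what lies between the two levels in the theorem of [6]. For $a<_{\mathcal O}b$, either every intermediate level already occurs on the path from $a$ to $b$, or the intermediate levels contain a copy of every countable partial order. Theorem 20 says exactly which case holds. We also show that every countable partial order occurs among the notations for any one constructive ordinal $\alpha\ge\omega^2$, and that inclusion between levels is a $\Sigma^0_3$-complete problem on notations. All of this structure is shared by the ordinal mind change hierarchy of [3, 9], because the two hierarchies have the same inclusions (Theorem 14).

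## 2. Preliminaries

We fix notation and introduce the relation between well-orders that will describe inclusion between levels.

### 2.1. Notation and terminology

For computability theory we refer to Rogers [13]. We write $\mathbf N$ for the natural numbers, $\subset$ for proper inclusion and $\langle\cdot,\cdot\rangle$ for a computable pairing bijection. Finite objects are identified with their code numbers. The functions $\varphi_0,\varphi_1,\ldots$ form an acceptable programming system, $W_e$ is the domain of $\varphi_e$, and $e$ is a *grammar* for $W_e$. The function $\mathsf{pad}$ is computable and injective, with $W_{\mathsf{pad}(e,x)}=W_e$. A function on an r.e. set is *computable* if it is the restriction of a partial computable function.

A *language* is an r.e. set. An *indexed family* is a class of languages that has a uniformly decidable enumeration. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs; the symbol $\#$ is a pause. A finite sequence over $L\cup\{\#\}$ is said to be *in* $L$. We write $|\sigma|$ for the length of $\sigma$, $\epsilon$ for the empty sequence and $\cdot$ for concatenation.

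### 2.2. Constructive Ordinals and Effective Well-Orders

The ordinal denoted by $a\in\mathcal O$ is $\mathcal O[a]$, and $\underline 0$ is the notation for $0$. Put
$$I_a=\{u:u<_{\mathcal O}a\},\qquad [a,b)=\{u:a\le_{\mathcal O}u<_{\mathcal O}b\}.$$
We use the following standard facts; see [13, Chapter 11].

- If $u\in\mathcal O$, then $2^u\in\mathcal O$ and $I_{2^u}=I_u\cup\{u\}$. If $\varphi_e(0)<_{\mathcal O}\varphi_e(1)<_{\mathcal O}\cdots$, then $3\cdot5^e\in\mathcal O$ and $I_{3\cdot5^e}=\bigcup_s I_{\varphi_e(s)}$. Notations of the latter kind are *limit notations*.
- The set $I_a$ is well-ordered by $<_{\mathcal O}$ in type $\mathcal O[a]$. There is an r.e. set $Z$ with $I_a=\{u:\langle u,a\rangle\in Z\}$ for all $a\in\mathcal O$.
- There is a computable operation $+_{\mathcal O}$ such that, for $a,c\in\mathcal O$, we have $a\le_{\mathcal O}a+_{\mathcal O}c$ and $u\mapsto a+_{\mathcal O}u$ is an isomorphism from $I_c$ onto $[a,a+_{\mathcal O}c)$.

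An *effective well-order* is an r.e. set with an r.e. strict well-ordering. Any two of its elements can be compared effectively. The sets $I_a$ and $[a,b)$ are examples. Counting down in linear orders instead of notation systems was considered for mind changes in [2].

We write $P+Q$ for $P$ followed by $Q$, and $\omega\cdot P$ for $P\times\mathbf N$ ordered lexicographically. The relation $P\cong Q$ means *computably* isomorphic. The *rank* of an element is the order type of its predecessors. An *embedding* is a strictly increasing map. An embedding of well-orders never lowers ranks. Final segments are always understood to be nonempty.

**Definition 1 (Semicomputable Embedding).** *Let $P,Q$ be effective well-orders. An embedding $f:P\to Q$ is semicomputable if the set*
$$\{\langle x,y\rangle:x\in P,\ y\in Q,\ f(x)\le y\}$$
*is r.e. We write $P\preceq Q$ if such an embedding exists, and $P\equiv Q$ if $P\preceq Q$ and $Q\preceq P$.*

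**Lemma 2.** *The following hold for effective well-orders.*

1. *Computable embeddings are semicomputable, and $\preceq$ is transitive.*
2. *If a semicomputable embedding $P\to Q$ maps an r.e. set $P'\subseteq P$ into an r.e. set $Q'\subseteq Q$, then $P'\preceq Q'$.*
3. *If $P\preceq Q$, there is a computable $h:P\to Q$ such that the rank of $h(x)$ is at least the rank of $x$, for all $x\in P$.*
4. *If $P\preceq Q$ and $P'\preceq Q'$, then $P+P'\preceq Q+Q'$.*
5. *$P\preceq Q$ if and only if $\omega\cdot P\preceq\omega\cdot Q$.*

*Proof.* The first half of item 1 is clear. For transitivity, $g(f(x))\le z$ holds exactly when some $y$ satisfies $f(x)\le y$ and $g(y)\le z$. For item 2, restrict the r.e. set of Definition 1 to $P'\times Q'$. For item 3, let $h(x)$ be the first $y$ found with $f(x)\le y$. For item 4, apply the two embeddings to the two summands.

For item 5, let $f:P\to Q$ be a semicomputable embedding. Then so is $(p,n)\mapsto(f(p),n)$, because $(f(p),n)\le(q,m)$ holds exactly when some $q'\ge f(p)$ satisfies $(q',n)\le(q,m)$. Conversely, given a semicomputable embedding $g:\omega\cdot P\to\omega\cdot Q$, let $f(p)$ be the first coordinate of $g(p,0)$. If $p<p'$, infinitely many points lie between $g(p,0)$ and $g(p',0)$, so $f(p)<f(p')$. Finally, $f(p)\le q$ holds exactly when $g(p,0)\le(q,m)$ for some $m$. ∎

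We need the usual passage from well-orders to notations in the following form.

**Lemma 3 (Realization Lemma).** *Let $a\in\mathcal O$ and let $P$ be an effective well-order of type $\omega$. There is $c>_{\mathcal O}a$ with $[a,c)\cong\omega\cdot P$. It can be computed from $a$, indices for $P$ and its ordering, and the least element of $P$.*

*Proof.* Let $p_0$ be the least element, and add a largest element $\infty$. For $p\ne p_0$, let $m(p,s)$ be the largest element below $p$ among $p_0$ and the first $s$ enumerated members of $P$. The pairs $(m(p,s),s)$ increase strictly with $s$ and are cofinal below $(p,0)$. The Recursion Theorem gives computable functions $\nu$ and $e$ with
$$\nu(p_0,0)=a,\qquad \nu(p,n+1)=2^{\nu(p,n)},$$
and, for $p\ne p_0$,
$$\nu(p,0)=3\cdot5^{e(p)},\qquad \varphi_{e(p)}(s)=\nu(m(p,s),s).$$
By induction on pairs $z$ in lexicographic order, $\nu(z)\in\mathcal O$ and $I_{\nu(z)}=I_a\cup\{\nu(y):y<z\}$. Take $c=\nu(\infty,0)$. ∎

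## 3. Learning with Ordinal Bounds on Memory

We recall the learning criterion, and then define a more permissive one for use in lower bounds.

**Definition 4 (Ordinal Bounded Example Memory [5, 6]).** *Let $a\in\mathcal O$. A learner with bound $a$ has an initial state $(j_0,S_0,u_0)$, where $S_0=\emptyset$ and $u_0=a$, and a partial computable transition function $M$. On a text $(x_n)_{n\ge1}$ it passes through the states*
$$(j_{n+1},S_{n+1},u_{n+1})=M((j_n,S_n,u_n),x_{n+1}).$$
*The three components are its conjecture, memory and counter. Its peak after $n$ steps is $\max_{i\le n}\operatorname{card}S_i$. It identifies $L$ if the following hold on every text for $L$.*

1. *All states are defined, and $S_{n+1}\subseteq S_n\cup\{x_{n+1}\}$, with $S_{n+1}\subseteq\mathbf N$.*
2. *If the peak increases in step $n+1$, then $u_{n+1}<_{\mathcal O}u_n$. Otherwise $u_{n+1}=u_n$.*
3. *The conjectures converge to a grammar for $L$.*

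*A class belongs to $\mathbf{OBem}_a$ if one learner with bound $a$ identifies all its members.*

The peak increases by at most one in each step. Following [6], a learner is *cumulative* if the size of its memory never decreases. We write $\mathbf{COBem}_a$ for the corresponding criterion.

One might require conditions 1 and 2 on all texts, including those for languages outside the class. This makes no difference to our results. The learner of Proposition 9 meets the stronger requirement, Lemma 6 preserves it, and our lower bounds do not use it.

**Definition 5 (Relaxed Learner).** *A relaxed learner with ordinal bound $\beta$ is as in Definition 4, with three changes. Its transition function need not be computable. Its counter holds ordinals and starts at $\beta$. In place of condition 3, it issues only finitely many different conjectures on the text, and from some point on all of them are grammars for $L$.*

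The last condition is vacillatory identification [7]. A learner with bound $b$ can be regarded as a relaxed learner with bound $\mathcal O[b]$, since distinct notations $v\le_{\mathcal O}b$ denote distinct ordinals.

**Lemma 6 (Simulation Lemma).** *If $I_a\preceq I_b$, then $\mathbf{OBem}_a\subseteq\mathbf{OBem}_b$ and $\mathbf{COBem}_a\subseteq\mathbf{COBem}_b$.*

*Proof.* Let $f:I_a\to I_b$ be a semicomputable embedding, and put $f(a)=b$. Given a learner $M$ with bound $a$, represent its state $(j,S,u)$ by a state $(\mathsf{pad}(j,u),S,v)$ with $f(u)\le_{\mathcal O}v\le_{\mathcal O}b$. Initially $v=b$.

The new learner recovers the state of $M$ and computes the next one. If $u$ is unchanged, it leaves $v$ unchanged. If $u$ drops to $u'$, it searches for $v'$ with $f(u')\le_{\mathcal O}v'<_{\mathcal O}v$ and uses $v'$ as its counter. This is an r.e. condition, and $v'=f(u')$ satisfies it, so the search terminates.

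The two learners have the same memories and lower their counters at the same times. On a text for a language identified by $M$, both $j$ and $u$ stabilize. Hence $\mathsf{pad}(j,u)$ converges to a correct grammar. ∎

The next lemma is a version of the locking sequence argument of Blum and Blum [4]; compare [6, 7].

**Lemma 7 (Locking Lemma).** *Suppose that a relaxed learner identifies $L$, and let $\sigma$ be in $L$. There are an extension $\rho$ of $\sigma$ in $L$ and a finite set $J$ such that, after every extension of $\rho$ in $L$, the pair of conjecture and counter belongs to $J$.*

*Proof.* Otherwise every extension of $\sigma$ in $L$ has a further extension in $L$ that produces a pair not yet encountered. Alternating such extensions with the members of $L$ gives a text for $L$ on which infinitely many pairs occur. But on this text there are only finitely many conjectures, and the counter takes only finitely many values. ∎

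## 4. A Hardest Class for Each Level

Fix $a\in\mathcal O$. A *descent* from $a$ is a sequence
$$d=((u_1,s_1),\ldots,(u_k,s_k)),\qquad k\ge0,$$
such that, with $u_0=a$, each $\langle u_i,u_{i-1}\rangle$ is enumerated into $Z$ within $s_i$ steps. Thus $a>_{\mathcal O}u_1>_{\mathcal O}\cdots>_{\mathcal O}u_k$. The numbers $s_i$ serve only to make the set $T_a$ of descents decidable. Put $\mathsf{end}(d)=u_k$. For $d\ne\epsilon$, let $d^-$ be $d$ without its last entry.

To each nonempty descent $d$ we assign the numbers
$$\mathsf{item}(d,i)=2^d(4i+1),\qquad \mathsf{mark}(d,n)=2^d(4n+3),$$
and we call $d$ their *tag*. The definition below places a version of the $k$-th class of Lange and Zeugmann [11] at each descent of length $k$.

**Definition 8 (Class $\mathcal H_a$).** *The class $\mathcal H_a$ consists of the following languages.*

- *For each $d\in T_a$, the language*
$$B_d=\{\mathsf{item}(e,i):e\text{ is a nonempty prefix of }d,\ i\in\mathbf N\}.$$
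*Here $d$ counts as a prefix of itself, and $B_\epsilon=\emptyset$.*
- *For each nonempty $d\in T_a$, each $n\in\mathbf N$ and each $F\subseteq\mathbf N$ with $\operatorname{card}F\le|d|$, the language*
$$L_{d,n,F}=B_{d^-}\cup\{\mathsf{mark}(d,n)\}\cup\{\mathsf{item}(d,i):i<n\text{ or }i\in F\}.$$

This is an indexed family, and each of its members is eventually periodic.

**Proposition 9.** *For every $a\in\mathcal O$, $\mathcal H_a\in\mathbf{COBem}_a$.*

*Proof.* By padding, the learner keeps in its conjecture a descent $d$, initially $\epsilon$, and a number $n$, initially undefined. It ignores a datum $x$ unless $x$ has a tag $e\in T_a-\{\epsilon\}$ of which $d$ is a prefix. If $e\ne d$, it first replaces $d$ by $e$ and makes $n$ undefined.

Let $u_1,\ldots,u_k$ be the notations in the current $d$. If $x=\mathsf{mark}(d,i)$, the learner sets $n=i$. If $x$ is an item that is not in the memory $S$, it acts as follows.

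- If $\operatorname{card}S<k$, it adds $x$ to $S$ and then sets its counter to $u_{\operatorname{card}S}$.
- If $\operatorname{card}S=k$ and some member of $S$ has a tag other than $d$, it replaces the least such member by $x$.
- Otherwise it keeps the $k$ largest members of $S\cup\{x\}$.

If $n$ is undefined, it conjectures a canonical grammar for $B_d$. Otherwise it conjectures a canonical grammar for $L_{d,n,G}$, where $G=\{i:\mathsf{item}(d,i)\in S\}$.

On every text, $\operatorname{card}S$ is nondecreasing and at most $|d|$, and the counter equals $u_{\operatorname{card}S}$. So the learner is cumulative and satisfies conditions 1 and 2 of Definition 4.

On a text for $B_d$ or $L_{d,n,F}$, all tags are prefixes of $d$, and the stored descent converges to $d$. In the first case no mark appears, so the learner converges to $B_d$. In the second case it eventually stores $n$. Moreover, $G$ converges to the set of the $|d|$ largest members of $\{0,\ldots,n-1\}\cup F$, or to the whole set if it has fewer members. The limit contains every member of $F$ that is at least $n$. Hence the final conjecture is a grammar for $L_{d,n,F}$. ∎

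We now show that every learner for $\mathcal H_a$ can be made to extend its memory once for each step of a descent. The counting argument is of the kind used in [11].

**Lemma 10 (Growth Lemma).** *Suppose that a relaxed learner identifies $\mathcal H_a$. Let $d\in T_a$ have length $k\ge1$, and let $\sigma$ be a sequence in $B_d$ after which the peak is less than $k$. Then the peak is exactly $k$ after some extension of $\sigma$ in $B_d$.*

*Proof.* Suppose not. Since the peak increases in steps of one, the memory has at most $k-1$ members after every extension of $\sigma$ in $B_d$. Take $\rho$ and $J$ from Lemma 7 for $\sigma$ and $B_d$. Choose $n$ larger than every $i$ such that $\mathsf{item}(d,i)$ occurs in $\rho$.

For a $k$-element set $F\subseteq\{n,\ldots,n+r-1\}$, let $\rho_F$ be $\rho$ followed by the numbers $\mathsf{item}(d,i)$, $i\in F$, in increasing order. There are $\binom rk$ such sequences. They lead to at most
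$$\operatorname{card}J\cdot(|\rho|+r+1)^{k-1}$$
states. For large $r$, two different sets $F,F'$ therefore lead to the same state.

Let $t$ be a text for $L_{d,n,\emptyset}$. By the choice of $n$, the sequence $\rho$ is in this language. So $\rho_F\cdot t$ and $\rho_{F'}\cdot t$ are texts for the different languages $L_{d,n,F}$ and $L_{d,n,F'}$. The learner issues the same conjectures while reading $t$ in both cases, and thus fails on one of them. ∎

Given a relaxed learner for $\mathcal H_a$, call a pair $(d,\sigma)$ *balanced* if $d\in T_a$, the sequence $\sigma$ is in $B_d$, and the peak after $\sigma$ is $|d|$. The *value* of the pair is the counter after $\sigma$.

**Lemma 11 (Embedding Lemma).** *Suppose that a relaxed learner with bound $\beta$ identifies $\mathcal H_a$. For $u\in I_a$, let $f(u)$ be the least value of a balanced pair $(d,\sigma)$ with $\mathsf{end}(d)=u$. Then $f$ is an embedding of $I_a$ into $\beta$.*

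*Proof.* Let $(d,\sigma)$ be balanced and let $u'<_{\mathcal O}\mathsf{end}(d)$. For large $s$, appending $(u',s)$ to $d$ gives a descent $d'$. As $B_d\subseteq B_{d'}$, Lemma 10 gives an extension $\sigma'$ of $\sigma$ such that $(d',\sigma')$ is balanced. The peak has increased, so the new pair has a smaller value than the old one.

Apply this to $(\epsilon,\epsilon)$, which is balanced with value $\beta$. It shows that $f(u)$ is defined and less than $\beta$ for every $u\in I_a$. Next apply it to a pair at which the minimum $f(u)$ is attained. It shows that $f(u')<f(u)$ whenever $u'<_{\mathcal O}u$. ∎

## 5. General Comparison Theorem

We can now describe all inclusions between levels.

**Theorem 12 (General Comparison Theorem).** *For all $a,b\in\mathcal O$, the following are equivalent.*

1. $I_a\preceq I_b$.
2. $\mathbf{OBem}_a\subseteq\mathbf{OBem}_b$.
3. $\mathbf{COBem}_a\subseteq\mathbf{COBem}_b$.
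4. $\mathcal H_a\in\mathbf{OBem}_b$.

*Proof.* By Lemma 6, statement 1 implies statements 2 and 3. By Proposition 9, each of these implies statement 4.

Suppose that a learner with bound $b$ identifies $\mathcal H_a$. Identifying the ordinals below $\mathcal O[b]$ with their notations in $I_b$, we obtain an embedding $f:I_a\to I_b$ from Lemma 11. The set $T_a$ and the languages $B_d$ are uniformly decidable. The learner is computable, and it is defined on every sequence in any $B_d$. We can therefore enumerate the balanced pairs together with their values.

For $u\in I_a$ and $v\in I_b$, we have $f(u)\le_{\mathcal O}v$ exactly when some balanced pair $(d,\sigma)$ with $\mathsf{end}(d)=u$ has value at most $v$. This condition is r.e., so $f$ is semicomputable. ∎

If $a<_{\mathcal O}b$, the identity embeds $I_a$ into $I_b$, while $I_b$ has no embedding into $I_a$. This recovers the hierarchy theorem of [6].

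We next remove notations from the hierarchy. For a constructive ordinal $\alpha$, let $\mathbf{OBem}[\alpha]$ be the union of the levels $\mathbf{OBem}_a$ with $\mathcal O[a]=\alpha$.

**Theorem 13 (Notation-Free Hierarchy).** *Let $a\in\mathcal O$ and $\alpha=\mathcal O[a]$. No relaxed learner with a bound $\beta<\alpha$ identifies $\mathcal H_a$. Consequently,*
$$\mathcal H_a\in\mathbf{COBem}_a-\bigcup_{\beta<\alpha}\mathbf{OBem}[\beta]
\qquad\text{and}\qquad
\bigcup_{\beta<\alpha}\mathbf{OBem}[\beta]\subset\mathbf{OBem}[\alpha].$$

*Proof.* By Lemma 11, such a learner would give an embedding of $\alpha$ into a smaller ordinal. With Proposition 9 this yields the first displayed statement.

For the inclusion, let $b$ denote $\beta<\alpha$, and choose $c$ with $\beta+\mathcal O[c]=\alpha$. Then $b+_{\mathcal O}c$ is a notation for $\alpha$ above $b$, so its level contains $\mathbf{OBem}_b$. The class $\mathcal H_a$ shows that the inclusion is proper. ∎

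The same method applies to mind changes [3, 9]. A $\mathbf{TxtEx}_a$-learner computes a conjecture and a counter from the whole sequence seen so far, and may wait before issuing its first conjecture. On a text for a language it identifies, the conjectures converge to a correct grammar. The counter starts at $a$, is nonincreasing in $\le_{\mathcal O}$, and drops whenever one conjecture is replaced by another.

**Theorem 14.** *For all $a,b\in\mathcal O$,*
$$\mathbf{TxtEx}_a\subseteq\mathbf{TxtEx}_b\iff\mathbf{OBem}_a\subseteq\mathbf{OBem}_b.$$

*Proof.* We show that the left side is equivalent to $I_a\preceq I_b$. Given a semicomputable embedding, translate the counter as in Lemma 6 and leave the conjectures unchanged.

Conversely, the class $\{B_d:d\in T_a\}$ is in $\mathbf{TxtEx}_a$. A learner keeps the descent $d$ as in Proposition 9, conjectures $B_d$, and uses the counter $\mathsf{end}(d)$. Suppose that a $\mathbf{TxtEx}_b$-learner identifies this class. Now call $(d,\sigma)$ balanced if $\sigma$ is in $B_d$ and, on $\sigma$, this learner has issued a conjecture and made exactly $|d|$ mind changes. Since it identifies $\emptyset$, some pair $(\epsilon,\#^n)$ is balanced.

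Let $(d,\sigma)$ be balanced, and let the descent $d'$ extend $d$ by one entry. The sequence $\sigma$ is in both $B_d$ and $B_{d'}$, and the current conjecture is wrong for one of them. Since $B_d\subset B_{d'}$, some extension in $B_{d'}$ causes a mind change. Stopping at the first one gives a balanced pair $(d',\sigma')$ with a smaller counter.

As in Lemma 11, taking least counter values now gives an embedding $I_a\to I_b$. It is semicomputable because the balanced pairs can be enumerated. ∎

**Remark 15 (Computable Embeddings Do Not Suffice).** Hay and Rosenstein constructed a computable order $P$ of type $\omega$ whose only computable self-embedding is the identity; see [14]. Let $1+P$ be $P$ with a new least point. Map this point to the least element of $P$, and each $p\in P$ to its successor. This embedding is semicomputable, since the successor of $p$ is at most $q$ exactly when $p<q$. Thus $1+P\equiv P$.

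By Lemma 3, choose $a,b$ with $I_a\cong\omega\cdot(1+P)$ and $I_b\cong\omega\cdot P$. Then $\mathbf{OBem}_a=\mathbf{OBem}_b$. However, there is no computable embedding $I_a\to I_b$. As in Lemma 2(5), it would give a computable embedding $1+P\to P$, whose restriction to $P$ moves every point.

## 6. Intervals in the Hierarchy

In this section we determine the levels between $\mathbf{OBem}_a$ and $\mathbf{OBem}_b$ when $a<_{\mathcal O}b$.

The *skeleton* of an interval $[u,v)$ of limit order type consists of $u$ and the limit notations in the interval. It is an effective well-order $P$. Every member of the interval arises from a unique member of $P$ by iterating $x\mapsto2^x$, so $[u,v)\cong\omega\cdot P$.

**Definition 16 (Tame Blocks).** *An effective well-order of type $\omega$ is tame if some computable function bounds the rank of each element. A block is an interval $[u,v)$ of type $\omega^2$. A block is tame if its skeleton is tame.*

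**Example 17.** Let $P_e$ contain all pairs $(n,0)$, and all pairs $(n,s)$ such that $\varphi_e(n)$ halts and takes at least $s$ steps. Order $P_e$ lexicographically. It is an effective well-order of type $\omega$. If $W_e$ is recursive, ranks in $P_e$ are computable. Conversely, a bound on the rank of $(n+1,0)$ bounds the running time of $\varphi_e(n)$ if it halts. Hence $P_e$ is tame exactly when $W_e$ is recursive.

**Lemma 18.** *Let $K$ and $K'$ be blocks.*

1. *If $K$ is tame, then $K\preceq K'$.*
2. *If $K'$ is tame and some final segment $E$ of $K$ satisfies $E\preceq K'$, then $K$ is tame.*

*Proof.* Let $P$ and $Q$ be the skeletons of $K$ and $K'$. For item 1, let $n$ be a computable bound on ranks in $P$. Define
$$g(p)=\min\{n(p_0)-i:\ i\ge0\text{ and }p_0>p_1>\cdots>p_i=p\text{ in }P\}.$$
Every number in this set is nonnegative, and the set is r.e. uniformly in $p$. If $p'<p$, appending $p'$ to a minimizing chain gives $g(p')<g(p)$. Thus $P\preceq\mathbf N$. A computable increasing sequence in $Q$ shows that $\mathbf N\preceq Q$. Now apply Lemma 2(5).

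For item 2, shrink $E$ so that it corresponds to $\omega\cdot P'$ for a final segment $P'$ of $P$. Then $P'\preceq Q$ by Lemma 2(5), so ranks in $P'$ are computably bounded by Lemma 2(3). As $P-P'$ is finite, $P$ is tame. ∎

Call a nonempty effective well-order $\Lambda$ without a largest element *crowded* if there are no $r\in\Lambda$ and computable $n:\Lambda\to\mathbf N$ such that
$$\operatorname{card}\{y\in\Lambda:r<y<x\}\le n(x)\quad\text{for all }x\in\Lambda.$$
An effective well-order of type $\omega$ that is not tame is crowded. So is every effective well-order of type $\omega^2$, since there the displayed set is infinite for suitable $x$.

The following finite injury construction uses the idea of Sacks' preservation strategy [15]: a strategy that imposed restraint infinitely often would compute something noncomputable.

**Lemma 19 (Splitting Lemma).** *Let $\Lambda$ be crowded. There are uniformly r.e. sets $A_0,A_1,\ldots\subseteq\Lambda$ with the following property. Put $A_X=\bigcup_{i\in X}A_i$. For all nonempty r.e. sets $X,Y$, the order $A_X$ has type $\omega$, and*
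$$A_X\preceq A_Y\iff X\subseteq Y.$$

*Proof.* Fix a computable enumeration $\lambda_0,\lambda_1,\ldots$ of $\Lambda$ without repetitions. Strategy $q=\langle i,e\rangle$ is responsible for the following requirement.

$R_q$: If $\varphi_e$ maps all of $\Lambda$ into $\Lambda$, then some $x\in\Lambda$ satisfies
$$\operatorname{card}\{y\in A_i:y<x\}>\operatorname{card}\Big\{y\in\bigcup_{j\ne i}A_j:y\le\varphi_e(x)\Big\}.$$

A strategy is idle, running or finished. Initially all are idle. Strategy $q=\langle i,e\rangle$ has three possible actions.

- *Start.* If idle, it chooses a base $r\in\Lambda$ above $\lambda_0,\ldots,\lambda_q$ and above every value recorded so far by any strategy. It enumerates $r$ into $A_i$ and begins running, with a new function $n$ that is nowhere defined.
- *Record.* If running, let $t$ be least such that $n(\lambda_t)$ is undefined. If it sees $\varphi_e(\lambda_t)$ converge to a member of $\Lambda$, it records this value. It sets $n(\lambda_t)$ to the number of elements enumerated so far into $\bigcup_jA_j$.
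- *Finish.* Suppose that it is running and sees, for some $x$ with $n(x)$ defined, more than $n(x)$ members of $\Lambda$ strictly between $r$ and $x$. It enumerates $n(x)+1$ of them into $A_i$ and becomes finished.

At stage $s$, the strategies see $s$ steps of all computations and enumerations. The least strategy that can act performs one action, with Finish preferred to Record. All strategies with larger numbers then become idle.

We show by induction that each strategy acts finitely often. After the last action of the strategies below $q$, strategy $q$ starts for the last time, and from then on it acts whenever it can. Suppose that it acts infinitely often. Then it never finishes, and it defines a computable function $n$ on all of $\Lambda$. Since Finish never becomes possible, at most $n(x)$ elements lie between its base and any $x$. This contradicts crowdedness.

Next we verify $R_q$. Suppose that $\varphi_e$ maps $\Lambda$ into $\Lambda$. While strategy $q$ is running after its last start, a further Record always becomes possible. So it must finish, say with $x$. Then $A_i$ has more than $n(x)$ members below $x$.

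When $\varphi_e(x)$ was recorded, exactly $n(x)$ elements had been enumerated in total. Afterwards, smaller strategies do not act, and strategy $q$ enumerates only into $A_i$. Larger strategies start again and enumerate only elements above $\varphi_e(x)$. Hence $\bigcup_{j\ne i}A_j$ has at most $n(x)$ members up to $\varphi_e(x)$, and $R_q$ holds.

Strategy $q$ enumerates finitely many elements, all above $\lambda_0,\ldots,\lambda_q$. Thus each $\lambda_t$ has only finitely many predecessors in $\bigcup_jA_j$. The Start actions make each $A_i$ cofinal in $\Lambda$. So $A_X$ has type $\omega$ for nonempty $X$.

If $X\subseteq Y$, the identity embeds $A_X$ into $A_Y$. Suppose finally that $A_X\preceq A_Y$ and $i\in X-Y$. Take $h:A_X\to A_Y$ from Lemma 2(3). Given $x\in\Lambda$, search for $x'\in A_i$ with $x'\ge x$ and output $h(x')$. Let $e$ be an index for this procedure. For every $x$, the number of members of $A_i$ below $x$ is at most the rank of $x'$ in $A_X$. This is at most the rank of $\varphi_e(x)$ in $A_Y$. As $A_Y\subseteq\bigcup_{j\ne i}A_j$, this contradicts $R_{\langle i,e\rangle}$. ∎

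Mostowski [12] showed that there is a computable partial order into which every countable partial order embeds. Send each of its points to the set of points below or equal to it. This shows that every countable partial order embeds into the nonempty r.e. sets under inclusion.

**Theorem 20 (Interval Dichotomy).** *Let $a<_{\mathcal O}b$, and let $\gamma$ be the order type of $[a,b)$.*

1. *Suppose that $\gamma<\omega^3$ and every block contained in $[a,b)$ is tame. If $c\in\mathcal O$ and $\mathbf{OBem}_a\subseteq\mathbf{OBem}_c\subseteq\mathbf{OBem}_b$, then $\mathbf{OBem}_c=\mathbf{OBem}_u$ for some $u$ with $a\le_{\mathcal O}u\le_{\mathcal O}b$.*
2. *In every other case, every countable partial order embeds into the levels between $\mathbf{OBem}_a$ and $\mathbf{OBem}_b$, ordered by inclusion. Notations for the single ordinal $\mathcal O[a]+\omega^2$ suffice.*

*Proof.* We begin with item 1. Theorem 12 gives semicomputable embeddings $f:I_a\to I_c$ and $g:I_c\to I_b$. In particular $\mathcal O[a]\le\mathcal O[c]\le\mathcal O[b]$. Let $u\le_{\mathcal O}b$ be the notation for $\mathcal O[c]$ on the path to $b$. It suffices to prove $I_c\equiv I_u$.

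Let $\delta$ be the largest ordinal of the form $\omega^3\cdot\xi$ that is at most $\mathcal O[a]$. Since $\gamma<\omega^3$, we have $\mathcal O[b]<\delta+\omega^3$. Split each of $I_a,I_c,I_u,I_b$ into a *head* of type $\delta$, followed by finitely many blocks, followed by a *remainder* of type less than $\omega^2$.

Let $K_1,\ldots,K_n$ be the blocks of $I_b$, and $C_1,\ldots,C_m$ those of $I_c$. The blocks of $I_u$ are $K_1,\ldots,K_m$, and those of $I_a$ are $K_1,\ldots,K_l$, where $l\le m\le n$. The orders $I_a,I_u,I_b$ have the same head. We compare $I_c$ and $I_u$ piece by piece.

Every final segment of a nonempty head has type at least $\omega^3$, whereas the part following a head has smaller type. So $f$ and $g$ map heads into heads, and the heads are equivalent by Lemma 2(2).

The remainders of $I_c$ and $I_u$ have the same type below $\omega^2$. Each is generated from finitely many notations by $x\mapsto2^x$. Matching these notations gives a computable isomorphism, as in [6, Proposition 16].

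It remains to show that $C_i\equiv K_i$ for $i\le m$. For $i\le l$, the map $f$ sends a final segment of $K_i$ into a single piece of $I_c$. This piece is not the remainder, which is too short. Since ranks are not lowered, it is a block $C_{f^*(i)}$ with $f^*(i)\ge i$. The image has type $\omega^2$, so it is cofinal in that block. Hence $f^*$ is strictly increasing. If $f^*(i)=i$, then $f$ maps all of $K_i$ into $C_i$, by monotonicity and because ranks are not lowered. In the same way, $g$ sends a final segment of $C_i$ into $K_{g^*(i)}$, and $g^*$ has the corresponding properties.

Let $r\le l$ be maximal such that $f^*(i)=g^*(i)=i$ for all $1\le i\le r$. For these $i$ we have $C_i\equiv K_i$. We claim that $K_i$ is tame for all $r<i\le n$, and argue by downward induction.

If $i>l$, then $K_i\cap[a,b)$ is a final segment of $K_i$ and a block in $[a,b)$. It is tame by assumption, so $K_i$ is tame by Lemma 18(2). Now let $r<i\le l$. One of $f^*,g^*$ moves $r+1$ upward, and hence moves every larger index in its domain upward. Thus $g^*(f^*(i))>i$, and $K_{g^*(f^*(i))}$ is tame by induction. Two applications of Lemma 18(2) show that $C_{f^*(i)}$, and then $K_i$, is tame. This proves the claim.

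For $r<i\le m$ we have $g^*(i)>r$, so $C_i$ is also tame by Lemma 18(2). Lemma 18(1) now gives $C_i\equiv K_i$. Adding up the pieces by Lemma 2(4), we obtain $I_c\equiv I_u$.

We turn to item 2. If $\gamma\ge\omega^3$, let $K$ be the initial segment of $[a,b)$ of type $\omega^3$. Otherwise let $K$ be a block in $[a,b)$ that is not tame. In both cases the skeleton $\Lambda$ of $K$ is crowded. Take the sets $A_X$ of Lemma 19. For each nonempty r.e. set $X$, Lemma 3 gives $c_X>_{\mathcal O}a$ with $[a,c_X)\cong\omega\cdot A_X$. This is a notation for $\mathcal O[a]+\omega^2$, and
$$I_a\preceq I_{c_X}\cong I_a+\omega\cdot A_X\preceq I_a+K\preceq I_b.$$

If $X\subseteq Y$, then $I_{c_X}\preceq I_{c_Y}$ by Lemma 2. Conversely, a semicomputable embedding $I_{c_X}\to I_{c_Y}$ does not lower ranks, so it maps $[a,c_X)$ into $[a,c_Y)$. Then $A_X\preceq A_Y$ by Lemma 2, and so $X\subseteq Y$.

By Theorem 12, the levels $\mathbf{OBem}_{c_X}$ lie in the given interval and are ordered exactly as the nonempty r.e. sets are. Mostowski's theorem completes the proof. ∎

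**Corollary 21.** *Fix $a\in\mathcal O$ and a constructive ordinal $\gamma>0$. Consider the notations $b>_{\mathcal O}a$ for $\mathcal O[a]+\gamma$. If $\gamma<\omega^2$, all of them fall under item 1 of Theorem 20. If $\gamma\ge\omega^3$, all fall under item 2. If $\omega^2\le\gamma<\omega^3$, both cases occur.*

*Proof.* An interval of type below $\omega^2$ contains no block, so only the last statement needs proof. Write $\gamma=\omega^2\cdot k+\eta$ with $1\le k<\omega$ and $\eta<\omega^2$. Starting from $a$, apply Lemma 3 $k$ times with an order $P$, and then add a notation for $\eta$.

Every block in the resulting interval is a final segment of one of the $k$ constructed blocks. If $P=\mathbf N$, all of them are tame. If $P$ is the order $P_e$ of Example 17 with $W_e$ nonrecursive, the constructed blocks are not tame. ∎

## 7. Notations for a Single Ordinal

Below $\omega^2$, each ordinal has just one level [6]. We show that at every other constructive ordinal the levels realize all countable partial orders. The auxiliary order $P$ in the proof follows the idea of Ambainis [1] that is also used in [6, Proposition 17].

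**Theorem 22.** *Let $\alpha\ge\omega^2$ be constructive. Every countable partial order embeds into $\{\mathbf{OBem}_a:\mathcal O[a]=\alpha\}$, ordered by inclusion.*

*Proof.* Apply Lemma 19 to a computable order of type $\omega^2$. For nonempty r.e. sets $X$, we construct notations $z_X$ for $\alpha$ with
$$I_{z_X}\cong\omega\cdot A_X+Q,$$
where $Q$ does not depend on $X$. We ensure that every semicomputable embedding $I_{z_X}\to I_{z_Y}$ maps the first summand into the first summand. Lemmas 2 and 19 then show that $I_{z_X}\preceq I_{z_Y}$ holds exactly when $X\subseteq Y$. The result follows from Theorem 12 and Mostowski's theorem.

If $\alpha=\omega^2+\eta$ with $\eta<\omega^2$, let $Q=I_c$ for a notation $c$ for $\eta$. The notations $z_X$ are obtained from Lemma 3 and $+_{\mathcal O}$. No final segment of the first summand fits into $Q$, as required.

Otherwise write $\alpha=\omega^2\cdot2+\eta$, and let $c$ denote $\eta$. We build an effective well-order $P$ of type $\omega$ such that no final segment $E$ of $P$ satisfies $E\preceq I_c$. Its elements are pairs $\langle e,n\rangle$, ordered by increasing $e$ and, for equal $e$, by decreasing $n$.

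For each $e$, enumerate $\langle e,0\rangle$ and set $v_{e,-1}=c$. Once $\langle e,n\rangle$ has been enumerated, search for $v_{e,n}<_{\mathcal O}v_{e,n-1}$ with $\langle\langle e,n\rangle,v_{e,n}\rangle\in W_e$. If the search succeeds, enumerate $\langle e,n+1\rangle$. By well-foundedness, only finitely many pairs are enumerated for each $e$. Hence $P$ has type $\omega$.

Suppose that $f$ is a semicomputable embedding of a final segment of $P$ into $I_c$. The r.e. set associated with $f$ in Definition 1 has infinitely many indices. Choose such an index $e$ so large that all pairs $\langle e,n\rangle\in P$ are in the domain of $f$. The first search for $e$ succeeds because $f(\langle e,0\rangle)<_{\mathcal O}c$. Each later search succeeds because
$$f(\langle e,n\rangle)<_{\mathcal O}f(\langle e,n-1\rangle)\le_{\mathcal O}v_{e,n-1}.$$
This gives an infinite descent, a contradiction. So $P$ has the stated property.

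Put $Q=\omega\cdot P+I_c$. Two applications of Lemma 3 and one of $+_{\mathcal O}$ give the notations $z_X$. Consider a semicomputable embedding
$$\omega\cdot A_X+\omega\cdot P+I_c\longrightarrow\omega\cdot A_Y+\omega\cdot P+I_c.$$
It sends no point of the middle summand into $I_c$. Otherwise its restriction to the points $(p,0)$ would embed a final segment of $P$ semicomputably into $I_c$. Thus it maps the first two summands into the first two. If it sent a point of the first summand into the second, it would embed an order of type $\omega^2\cdot2$ into one of type $\omega^2$. So it maps the first summand into the first. ∎

Finally, we determine how hard it is to compare two given notations.

**Proposition 23.** *There is a $\Sigma^0_3$ relation that agrees on $\mathcal O\times\mathcal O$ with the relation $\mathbf{OBem}_a\subseteq\mathbf{OBem}_b$. The inclusion problem is $\Sigma^0_3$-hard even when $b$ is fixed and both notations denote $\omega^2$.*

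*Proof.* Consider the statement that some r.e. set $R$ contains $\langle a,b\rangle$ and has the following property. Whenever $\langle u,v\rangle\in R$ and $\langle u',u\rangle\in Z$, there is $v'$ with $\langle v',v\rangle\in Z$ and $\langle u',v'\rangle\in R$. This statement is $\Sigma^0_3$.

Let $a,b\in\mathcal O$. If $I_a\preceq I_b$, we obtain $R$ by adding $\langle a,b\rangle$ to the set in Definition 1. Conversely, given $R$ and $u\in I_a$, let $f(u)$ be the least $v\in I_b$ with $\langle u,v\rangle\in R$. The property of $R$ makes $f$ total and strictly increasing, and $f$ is semicomputable because $R$ is r.e. By Theorem 12, the statement therefore expresses the inclusion.

For hardness, fix $b$ such that $I_b$ is a tame block. Apply Lemma 3 to $\underline0$ and the orders $P_e$ of Example 17. This gives a computable sequence of notations $a_e$ with $I_{a_e}\cong\omega\cdot P_e$. By Theorem 12 and Lemma 18,
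$$\mathbf{OBem}_{a_e}\subseteq\mathbf{OBem}_b\iff P_e\text{ is tame}\iff W_e\text{ is recursive}.$$
The set of $e$ for which $W_e$ is recursive is $\Sigma^0_3$-complete [13, Chapter 14]. ∎

## 8. Conclusion

One ordinal bound on example memory is at least as strong as another exactly when its counter can algorithmically follow every descent of the other. This condition compares all pairs of notations, and a single indexed family tests it for each level. It yields a strict hierarchy indexed by the constructive ordinals themselves. It also shows that an interval along a path through $\mathcal O$ either contains no further levels or contains a copy of every countable partial order. By Theorems 12 and 14, the results of Sections 6 and 7 hold for cumulative learners and for ordinal mind change bounds as well.

Theorem 20 assumes that the two endpoints lie on one path. We do not know whether a similar dichotomy holds for every proper inclusion, or whether the levels of notations for $\omega^2$ are densely ordered. Also, although the cumulative and the unrestricted levels are ordered in the same way, this does not decide whether $\mathbf{COBem}_a=\mathbf{OBem}_a$ for a limit notation $a$. That case of a question from [6] remains open.
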